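\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\operatorname{pr}}

\title{An elementary proof of the duality formula for transport-penalized robust expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing models by a convex function of their transport cost from a baseline distribution defines a robust expectation. By a theorem of Bartl, Drapeau and Tangpi, it equals a minimum over one real parameter. We give a short proof from first principles. It applies on a Polish space to Borel losses bounded from below, Borel costs $c\geq0$ with $\inf_y c(x,y)=0$, and convex increasing penalties which vanish at zero, are finite near zero and are infinite at infinity. The $c$-transform is taken over points of finite cost. The optimal parameter is the slope of a line supporting a convex set in the plane, and measurability is settled by one lemma, proved in full. We use neither Kantorovich duality nor biconjugation, and quote no capacitability, projection or selection theorem.

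\medskip\noindent
\textsc{Keywords:} optimal transport; distribution uncertainty; penalization; convex duality; optimized certainty equivalent.

\noindent
\textsc{AMS Classification:} 91G70, 49Q22, 90C46, 28B20.
\end{abstract}

\section{Introduction}

This note concerns the computation of risk measures when the distribution of a loss is known only approximately. An agent who trusts a distribution $\mu_0$ and weighs losses by a function $l$ may choose a cash reserve $m$ so as to minimize $m+\int l(x-m)\,\mu_0(dx)$. The resulting value is the optimized certainty equivalent of Ben-Tal and Teboulle \cite{BT}. An agent who doubts $\mu_0$ may replace the integral by
\[
\mathcal R(f):=\sup_{\mu}\Big(\int f\,d\mu-\varphi\big(d_c(\mu_0,\mu)\big)\Big),
\]
where $d_c$ is the optimal transport cost for a function $c$, and the convex penalty $\varphi$ expresses how implausible distant models are. Bartl, Drapeau and Tangpi \cite[Theorem 2.4]{BDT} removed the optimization over measures by showing that
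\begin{equation}\label{eq:intro}
\mathcal R(f)=\min_{\lambda\geq0}\Big(\int f^{\lambda c}\,d\mu_0+\varphi^*(\lambda)\Big),
\qquad f^{\lambda c}(x)=\sup_y\big(f(y)-\lambda c(x,y)\big).
\end{equation}
They work on a closed subset of $\mathbb R^d$, with $f$ measurable and bounded from below, $c$ lower semicontinuous and coercive, and $\varphi$ lower semicontinuous and nondegenerate. Our goal is a simpler proof of \eqref{eq:intro}, attainment included, under hypotheses that contain theirs. The supremum defining $f^{\lambda c}$ has to run over the points of finite cost. This amends the definition in \cite{BDT} when $f$ takes the value $\infty$, as is necessary; see Remark \ref{rem:infinite}.

For a transport ball, that is for $\varphi=\infty1_{(\delta,\infty]}$, the formula goes back to Mohajerin Esfahani and Kuhn \cite{EK} and Zhao and Guan \cite{ZG} for empirical baselines, and to Blanchet and Murthy \cite{BM} and Gao and Kleywegt \cite{GK} for general ones. The proof in \cite{BDT} combines Kantorovich duality with a functional form of Choquet's theorem. For linear penalties, Kupper, Nendel and Sgarabottolo \cite{KNS} argue by measurable selection.

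The simplest earlier proof known to us, and the closest to ours, is that of Zhang, Yang and Gao \cite{ZYG}; it is the one adopted in the survey \cite{KSW}. Their Theorem 1 treats balls and linear penalties, for real-valued $f$ and $c(x,x)=0$, on any space where supremum and integral can be interchanged. They apply the Legendre transform twice to the worst-case value as a function of the radius, and use semicontinuity to obtain attainment and the case $\lambda=0$. For Borel costs on Polish spaces, the interchange is deduced from the measurable projection and selection theorems, which are quoted. We keep their division into a convex and a measure-theoretic part, and simplify both.
\begin{itemize}
\item The convex part is a single supporting line. We build the penalty into a convex subset of the plane whose support function is the objective in \eqref{eq:intro}. This gives equality and attainment together for every $\varphi$. No transform is inverted, no semicontinuity is checked, and there is no passage from balls to general penalties.
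\item The measure-theoretic part is a single construction. It needs maps only up to $\mu_0$-null sets, and such maps can be built directly, without knowing that projections are measurable. They give the measurability of $f^{\lambda c}$ and the interchange at the same time, also for $\lambda=0$ and for infinite values.
\end{itemize}
The only results taken for granted are monotone convergence, the existence of supporting lines in $\mathbb R^2$, and the stability of Polish spaces under closed subsets, countable sums and countable products.

The individual ideas are classical, and our contribution is the short route through them. The separation is the textbook argument for Lagrange multipliers \cite[Chapter 8]{Lue}; see \cite{CR}, \cite[Proposition EC.1]{Mom} and \cite[Theorem 10.19]{Found} for recent related arguments with transport budgets. Pasting together almost optimal maps is the usual way to prove interchange rules such as \cite[Theorem 14.60]{RW}. Lemma \ref{lem:section} is the almost-everywhere form of the Jankov--von Neumann theorem. Its proof joins von Neumann's least-index rule to the measurable hulls used by Szpilrajn-Marczewski for the Souslin operation; see \cite[Sections 13, 18 and 29]{Kec}.

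Section \ref{sec:main} states the theorem and its consequence for risk measures. Section \ref{sec:proofs} contains the proofs, and the appendix proves the lemma.

\section{Main results for uncertainty given by transport costs}\label{sec:main}

Let $X$ be a Polish space, $\mathcal M_1(X)$ its set of Borel probabilities, and $\mu_0\in\mathcal M_1(X)$. We fix
\begin{itemize}
\item a \emph{cost}: a Borel function $c\colon X\times X\to[0,\infty]$ such that $\inf_y c(x,y)=0$ for every $x$;
\item a \emph{penalty}: a convex nondecreasing function $\varphi\colon[0,\infty]\to[0,\infty]$ such that $\varphi(0)=0$, $\varphi(\infty)=\infty$ and $\varphi(\delta)<\infty$ for some $\delta>0$.
\end{itemize}
Let $d_c(\mu_0,\mu)$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\mu_0$ and $\mu$, and put $D:=\{t:\varphi(t)<\infty\}\subseteq[0,\infty)$. For $\lambda\geq0$ and a Borel function $f\colon X\to(-\infty,\infty]$ bounded from below, set
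\[
\varphi^*(\lambda):=\sup_{t\in D}\big(\lambda t-\varphi(t)\big),
\qquad
f^{\lambda c}(x):=\sup\big\{f(y)-\lambda c(x,y): y\in X,\ c(x,y)<\infty\big\}.
\]
Models with infinite penalty are discarded, so that
\[
\mathcal R(f):=\sup\Big\{\int f\,d\mu-\varphi\big(d_c(\mu_0,\mu)\big):\mu\in\mathcal M_1(X),\ d_c(\mu_0,\mu)\in D\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $c$ be a cost, $\varphi$ a penalty, and $f\colon X\to(-\infty,\infty]$ Borel and bounded from below. Then each $f^{\lambda c}$ is measurable for the completion of $\mu_0$, and
\[
\mathcal R(f)=\min_{\lambda\geq0}\Big(\int f^{\lambda c}\,d\mu_0+\varphi^*(\lambda)\Big).
\]
\end{theorem}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorem 2.4]{BDT} imply ours. This is clear for $X$ and $c$. Their penalty is convex, increasing and lower semicontinuous with $\varphi(0)=0$, and neither $\varphi$ nor $\varphi^*$ vanishes identically. Since $\varphi^*\not\equiv0$, it is finite at some $\delta>0$. Since $\varphi\not\equiv0$, it is positive at some finite $t_0$. Hence it grows at least linearly, and $\varphi(\infty)=\infty$.
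\end{remark}

\begin{remark}\label{rem:infinite}
In the arXiv version of \cite{BDT}, the supremum in $f^{\lambda c}$ is restricted by $f(y)<\infty$ instead of $c(x,y)<\infty$. Read literally, this makes the formula false when $f$ may be infinite. Take $X=\{0,1\}$, $\mu_0=\delta_0$, $c(x,y)=|x-y|$, $\varphi(t)=t$, $f(0)=0$ and $f(1)=\infty$. The left-hand side is then $\infty$ and the right-hand side is $0$.

For real-valued $f$ the two definitions agree, provided $0\cdot\infty$ is read as $\infty$, as in \cite{ZYG}. Reading it as $0$ can only raise the objective at $\lambda=0$. In the setting of Remark \ref{rem:hyp} this leaves the infimum unchanged, because $f^{\lambda c}\leq f^{0c}$ and $\varphi^*(\lambda)\leq\lambda t_0$ for small $\lambda$. It may destroy attainment, however. On the same space, with $c=\infty$ off the diagonal, $f(x)=x$ and $\varphi=\infty1_{(1,\infty]}$, the objective would be $\lambda$ for $\lambda>0$ and $1$ at $\lambda=0$.
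\end{remark}

\subsection{Certainty equivalents and shortfall risk}

Let $X=\mathbb R$. For a loss function $l$, write
\[
\mathrm{OCE}(l):=\inf_{m\in\mathbb R}\Big(m+\int l(x-m)\,\mu_0(dx)\Big),\qquad
\mathrm{ES}(l):=\inf\Big\{m\in\mathbb R:\int l(x-m)\,\mu_0(dx)\leq0\Big\},
\]
with $\inf\emptyset=\infty$. Define $\mathcal{OCE}(l)$ and $\mathcal{ES}(l)$ in the same way, with $\mathcal R(l(\cdot-m))$ in place of the integral. We recover \cite[Theorem 2.7]{BDT}.

\begin{corollary}\label{cor:oce}
Suppose that the cost depends only on $y-x$, and let $l\colon\mathbb R\to\mathbb R$ be Borel and bounded from below. With $\Lambda:=\{\lambda\geq0:\varphi^*(\lambda)<\infty\}$,
\[
\mathcal{OCE}(l)=\inf_{\lambda\in\Lambda}\big(\mathrm{OCE}(l^{\lambda c})+\varphi^*(\lambda)\big),
\qquad
\mathcal{ES}(l)=\inf_{\lambda\in\Lambda}\mathrm{ES}\big(l^{\lambda c}+\varphi^*(\lambda)\big).
\]
\end{corollary}

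\section{Proofs}\label{sec:proofs}

For $A\subseteq X\times X$, let $\pr(A)$ be its projection on the first coordinate. By Lemma \ref{lem:section}, every Borel set $A$ has a \emph{section}: a Borel map $S\colon X\to X$ with $(x,S(x))\in A$ for all $x\in\pr(A)$ outside a $\mu_0$-null set.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding a constant, we may assume $f\geq0$. For a probability $\pi$ on $X\times X$, write $\pi(c):=\int c\,d\pi$ and $\pi(f):=\int f(y)\,\pi(dx,dy)$. Let $\Pi$ be the convex set of those $\pi$ with first marginal $\mu_0$ and $\pi(c)<\infty$.

\medskip
\emph{Step 1: The transform.} We show that, for each $\lambda\geq0$, the function $f^{\lambda c}$ is $\mu_0$-measurable and
\begin{equation}\label{eq:swap}
\int f^{\lambda c}\,d\mu_0=\sup_{\pi\in\Pi}\big(\pi(f)-\lambda\pi(c)\big).
\end{equation}
Put $g(x,y):=f(y)-\lambda c(x,y)$ where $c$ is finite, and $g:=-\infty$ elsewhere. Let $T_0$ be a section of $\{c<\delta/2\}$, a set which projects onto $X$. Enumerate $\mathbb N\times\mathbb Q$ as $(n_k,r_k)_{k\geq1}$, and let $S_k$ be a section of $A_k:=\{c<n_k,\ g>r_k\}$. Keep the best point found so far:
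\[
T_k(x):=\begin{cases}
S_k(x)&\text{if }(x,S_k(x))\in A_k\text{ and }g(x,S_k(x))>g(x,T_{k-1}(x)),\\
T_{k-1}(x)&\text{otherwise.}
\end{cases}
\]
Each $T_k$ is Borel and has essentially bounded cost, so the law $\pi_k$ of $(x,T_k(x))$ under $\mu_0$ belongs to $\Pi$. In particular $\pi_0(c)\leq\delta/2$.

The functions $g_k(x):=g(x,T_k(x))$ increase in $k$ and do not exceed $f^{\lambda c}$. Outside one null set, $g_0\geq-\lambda\delta/2$ and $g_k>r_k$ on $\pr(A_k)$ for every $k\geq1$. If $r<f^{\lambda c}(x)$ is rational, then $x\in\pr(A_k)$ for some $k$ with $r_k=r$. Hence $g_k\uparrow f^{\lambda c}$ almost surely. This proves measurability, and by monotone convergence $\pi_k(f)-\lambda\pi_k(c)\uparrow\int f^{\lambda c}\,d\mu_0$. The other inequality in \eqref{eq:swap} follows by integrating $g(x,y)\leq f^{\lambda c}(x)$ against $\pi\in\Pi$.

\medskip
\emph{Step 2: Every $\lambda$ gives an upper bound.} Let $t:=d_c(\mu_0,\mu)\in D$. Apply \eqref{eq:swap} to couplings of $\mu_0$ and $\mu$ whose costs tend to $t$. This gives
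\[
\int f\,d\mu-\varphi(t)\leq\int f^{\lambda c}\,d\mu_0+\lambda t-\varphi(t)\leq\int f^{\lambda c}\,d\mu_0+\varphi^*(\lambda).
\]
So $R:=\mathcal R(f)$ is at most the right-hand side, for every $\lambda\geq0$. If $R=\infty$ we are done. The second marginal of $\pi_0$ shows that $R\geq-\varphi(\delta)$, so from now on $R$ is real.

\medskip
\emph{Step 3: One $\lambda$ gives equality.} Since $\Pi$ and $\varphi$ are convex, so is the set
\[
H:=\big\{(s,r)\in\mathbb R^2:\ s\geq\pi(c)-t\ \text{ and }\ r\leq\pi(f)-\varphi(t)\ \text{ for some }\pi\in\Pi,\ t\in D\big\}.
\]
If $(0,r)\in H$ by way of $(\pi,t)$, the second marginal $\mu$ of $\pi$ satisfies $d_c(\mu_0,\mu)\leq t$, whence $r\leq R$. Thus $(0,R)$ is not an interior point of $H$, and there is $(a,b)\neq(0,0)$ such that
\[
a(r-R)\leq bs\qquad\text{for all }(s,r)\in H.
\]
The pair $(\pi_0,\delta)$ shows that $H$ contains the quadrant $\{s\geq-\delta/2,\ r\leq-\varphi(\delta)\}$. Letting $r\to-\infty$ or $s\to\infty$ gives $a,b\geq0$, and taking $s=-\delta/2$ excludes $a=0$. With $\lambda:=b/a$ we have $r-\lambda s\leq R$ on $H$, and therefore
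\[
\big(\pi(f)-\lambda\pi(c)\big)+\big(\lambda t-\varphi(t)\big)\leq R\qquad\text{for all }\pi\in\Pi,\ t\in D.
\]
Taking the suprema over $\pi$ and $t$ and using \eqref{eq:swap}, we obtain $\int f^{\lambda c}\,d\mu_0+\varphi^*(\lambda)\leq R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oce}]
The transform commutes with translations, so Theorem \ref{thm:main} gives
\[
\mathcal R(l(\cdot-m))=\min_{\lambda\in\Lambda}\Big(\int l^{\lambda c}(x-m)\,\mu_0(dx)+\varphi^*(\lambda)\Big).
\]
Adding $m$ and exchanging the two infima yields the first formula. As the minimum is attained, it is nonpositive exactly when the bracket is nonpositive for some $\lambda\in\Lambda$. This yields the second.
\end{proof}

\begin{remark}
If $c$ is continuous, as for the Wasserstein distances, the appendix is not needed. Each set $A$ used in Step 1 then has open slices $\{x:(x,y)\in A\}$. Countably many of them, say those at $y_1,y_2,\dots$, cover $\pr(A)$. A section is obtained by sending $x$ to the first $y_j$ with $(x,y_j)\in A$.
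\end{remark}

\begin{remark}
For lower semicontinuous costs, the theorem itself contains a statement close to Lemma \ref{lem:section}. Take $X=[0,1]^2$, $\varphi(t)=t$ and $f=1_A$, and let $c(x,y)$ be $0$ if $x_1=y_1$ and $\infty$ otherwise. If $\nu$ is the first marginal of $\mu_0$, the theorem says that the projection of the Borel set $A$ is $\nu$-measurable, with measure $\sup\mu(A)$ over all $\mu$ with first marginal $\nu$. Every proof of the full theorem has to establish or quote this fact.
\end{remark}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:section}
Let $X$ be Polish, $\mu_0\in\mathcal M_1(X)$, and $A\subseteq X\times X$ Borel. There are a Borel map $S\colon X\to X$ and a Borel $\mu_0$-null set $N$ such that $(x,S(x))\in A$ for all $x\in\pr(A)\setminus N$.
\end{lemma}

\begin{proof}
\emph{Step 1: $A$ is a continuous image of a Polish space.} Closed sets have this property. If $B_n=\psi_n(Z_n)$ have it, then $\bigcup_nB_n$ is an image of the disjoint sum of the $Z_n$, and $\bigcap_nB_n$ is an image of the closed set $\{(z_n):\psi_1(z_1)=\psi_2(z_2)=\cdots\}\subseteq\prod_nZ_n$. Open sets are countable unions of closed sets. Hence the sets which have the property together with their complement form a $\sigma$-field containing the open sets.

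We may assume $A\neq\emptyset$. Write $A=\{(p(z),q(z)):z\in Z\}$ with $Z$ a complete separable metric space and $p,q$ continuous. Let $U_0=Z,U_1,U_2,\dots$ be a base of nonempty open sets, and pick $z_i\in U_i$.

\medskip
\emph{Step 2: The null set.} Among the Borel sets $E$ with $p(U_i)\subseteq E\subseteq\overline{p(U_i)}$, choose one of least measure, by intersecting a minimizing sequence, and call it $E_i$. For $k\geq1$ let
\[
J(i,k):=\{j:U_j\subseteq U_i,\ \operatorname{diam}U_j\leq1/k\}.
\]
The $U_j$ with $j\in J(i,k)$ cover $U_i$, so $E_i\cap\bigcup_{j\in J(i,k)}E_j$ still contains $p(U_i)$. By minimality, $E_i\setminus\bigcup_{j\in J(i,k)}E_j$ is null. Let $N$ be the union of these null sets over all $i$ and $k$.

\medskip
\emph{Step 3: The map.} For $x\in E_0\setminus N$, put $i_0(x):=0$ and
\[
i_k(x):=\min\{j\in J(i_{k-1}(x),k):x\in E_j\}.
\]
Such a $j$ exists because $x\in E_{i_{k-1}(x)}\setminus N$, and by induction each $i_k$ is Borel. The sets $U_{i_k(x)}$ decrease and their diameters tend to zero, so $\zeta(x):=\lim_kz_{i_k(x)}$ exists and is Borel in $x$. Since $x\in E_{i_k(x)}\subseteq\overline{p(U_{i_k(x)})}$, there are $w_k\in U_{i_k(x)}$ with $p(w_k)\to x$. As $w_k\to\zeta(x)$, we get $p(\zeta(x))=x$, and hence $(x,q(\zeta(x)))\in A$. Set $S:=q\circ\zeta$ on $E_0\setminus N$ and $S(x):=x$ elsewhere. The claim follows because $\pr(A)=p(Z)\subseteq E_0$.
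\end{proof}

\end{document}
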